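\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Indicator variables in few convex solves]{Convex Submodular Minimization with Indicator Variables in Polylogarithmically Many Convex Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
G\'omez and Han reduced convex submodular minimization with $n$ indicator variables to binary submodular minimization. With the best available algorithms, their reduction solves $O(n^2\log n)$ convex problems. We give a reduction that solves only $\widetilde O(\eps^{-4})$ convex problems and finds a global optimum for fixed costs perturbed by an $\eps$-fraction of their scale. It applies to every convex submodular objective, with arbitrary signs and finite bounds. Two runs determine all indicators of the unperturbed problem except those that are sensitive to such perturbations. As a result, $\widetilde O(n^{4/3})$ convex problems give an exact solution for most values of a single shift parameter. For sparse and robust Markov random fields with arbitrary convex potentials, the reduction takes almost-linear time for fixed $\eps$. A polynomial dependence on $1/\eps$ is shown to be necessary.
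\end{abstract}
\maketitle

\section{Introduction}
Let $a,d\in\R^n$. This paper concerns the mixed-integer problem
\begin{equation}\label{eq:intro}
\min_{x\in\R^n,\,z\in\{0,1\}^n}\left\{f(x)-a^\top x+d^\top z:\ \ell_iz_i\le x_i\le u_iz_i,\ i=1,\dots,n\right\},
\end{equation}
where:
\begin{enumerate}
\item $f:\R^n\to\R$ is convex and submodular;
\item the bounds $\ell\le u$ are finite and may have any signs.
\end{enumerate}
An infinite bound can be replaced by any finite bound valid for the optimal solutions. The main examples are sparse and outlier-robust inference in Markov random fields (MRFs).

Atamt\"urk and G\'omez \cite{AG} proved polynomial solvability for Stieltjes quadratics with $a\ge0$, and Bunton and Tabuada \cite{BT} gave a related reduction for nonnegative variables. The general result is due to G\'omez and Han \cite{GH}. They showed that \eqref{eq:intro} is a submodular minimization problem in at most $2n$ binary variables, in which each function evaluation is a box-constrained convex problem. With the algorithm of Ene and Nguyen \cite{EN}, this requires $O(n^2\log n)$ convex problems. Approximate methods \cite{ALS} require $\widetilde O(n/\eps^2)$ of them for an error of $\eps$ times the range of the binary function.

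Other approaches use the graph of a quadratic objective, such as a tree or a band \cite{BFGK,BFGK2,FG}. For MRFs on general graphs one can also discretize the variables and compute a minimum cut \cite{Ish}, in a network whose size grows polynomially with the number of levels. We know of no earlier method for \eqref{eq:intro} whose cost is close to that of one convex problem.

\subsection*{Contributions}
There are three main results. The notation $\widetilde O$ hides a polynomial in the logarithms of $n$, $1/\eps$ and the numerical range of the data.

\subsubsection*{1. We show that $\widetilde O(\eps^{-4})$ convex problems yield a global optimum of \eqref{eq:intro} with $\eps$-perturbed fixed costs}\ \\
This is Theorem~\ref{thm:main}. The function $f$, the vector $a$ and the bounds are not perturbed. If $\ell_i\le0\le u_i$, the costs of $x_i>0$ and of $x_i<0$ each change by a factor within $1\pm\eps$. Otherwise the change also involves the distance from $0$ to $[\ell_i,u_i]$. Each convex problem adds to $f$ a weighted $\ell_1$-type penalty and a small ridge term, and it needs to be solved only approximately. For MRFs and Stieltjes quadratics with $m$ terms, the total time is $\widetilde O(m^{1+o(1)}\eps^{-4})$.

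\subsubsection*{2. We reduce the unperturbed problem to binary submodular minimization over its sensitive indicators only}\ \\
If $k_\eps\le n$ indicators can be affected by an $\eps$-perturbation, then $\widetilde O(\eps^{-4}+k_\eps^2)$ convex problems solve \eqref{eq:intro} exactly (Theorem~\ref{thm:exact}). For every instance, the count is $\widetilde O(n^{4/3})$ after most shifts of $a$ along the all-ones vector. For $\ell=0$ the same holds for most values of the regularization parameter.

\subsubsection*{3. We prove that both the penalties and the perturbation are needed}\ \\
Any method whose subproblems only fix $z$ needs $\Omega(n)$ of them, even for $\eps=1/2$. Thus no progress on binary submodular minimization can give our first result through the reduction of \cite{GH}. With arbitrary convex penalties, $\Omega(\min\{n,\eps^{-1/2}\})$ subproblems are needed.

\medskip
Our bounds are not strongly polynomial, and the exact bound does not improve on $O(n^2\log n)$ when $k_\eps$ is of order $n$.

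The algorithm is a reweighted $\ell_1$ method in the spirit of \cite{CWB}, with weights updated from an entire solution path. The update rule, its invariant and the choice of a thin layer adapt the proportional allocation algorithm of Agrawal, Zadimoghaddam and Mirrokni \cite{AZM} for bipartite matching. The lower bound obtained from a monotone path is the continuous form of Edmonds' greedy algorithm; see Bach \cite{Bach}. Exact optimality for a perturbed input is the notion of a certified algorithm of Makarychev and Makarychev \cite{MM}. Our last step, which repeatedly biases the costs toward the current solution, is modeled on their work and on fair cuts \cite{LNPS}.

\subsection*{Outline}
Notation is fixed in \S\ref{sec:prelim}, and the MRF models are recalled in \S\ref{sec:mrf}. The algorithm is developed in \S\ref{sec:paths} and applied to \eqref{eq:intro} in \S\ref{sec:main}. Lower bounds appear in \S\ref{sec:lower} and open questions in \S\ref{sec:conclusion}.

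\section{Preliminaries}\label{sec:prelim}
\subsection{Definitions and notations}
We write $[t]_+=\max\{t,0\}$ and $c(S)=\sum_{e\in S}c_e$. The characteristic vector of $S$ is $\one_S$, and $\sd$ denotes symmetric difference. A function $\Phi$ on a lattice is submodular if $\Phi(x\wedge x')+\Phi(x\vee x')\le\Phi(x)+\Phi(x')$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum. Adding a separable function preserves submodularity.

Let $\varphi(x)=f(x)-a^\top x$ and $D=\prod_i(\{0\}\cup[\ell_i,u_i])$, and let the box $X=\prod_iX_i$ be the convex hull of $D$. We are given $B,G>0$ such that the sides of $X$ have length at most $B$ and
\[|\varphi(x)-\varphi(x')|\le G\|x-x'\|_1\qquad\text{for all }x,x'\in X.\]
Let $\gamma_i$ be the distance from $0$ to $[\ell_i,u_i]$. If $\gamma_i=0$ and $d_i<0$, then $z_i=1$ at every optimum, and we replace $d_i$ by $0$. Problem \eqref{eq:intro} is then the case $d^+=d^-=d$ of
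\begin{equation}\label{eq:signed}
\min_{x\in D}\ \varphi(x)+\sum_{i:\,x_i>0}d_i^++\sum_{i:\,x_i<0}d_i^-.
\end{equation}
The \emph{scale} of index $i$ is $s_i=|d_i|+G\gamma_i$. In particular, $s_i=d_i$ when $\ell_i\le0\le u_i$. Variables outside $N=\{i:s_i>0\}$ are ordinary continuous variables, and we assume $N\neq\emptyset$. The \emph{sign pattern} of $x$ is $(\sign x_i)_{i\in N}$. Throughout, $0<\eps\le1/2$.

\begin{definition}[Perturbation]
An \emph{$\eps$-perturbation} of \eqref{eq:intro} is a problem \eqref{eq:signed} with $|d_i^\pm-d_i|\le\eps s_i$ for all $i$.
\end{definition}

\begin{definition}[Convex solve]
A \emph{convex solve} minimizes $\varphi(x)+\sum_i\psi_i(x_i)$ over a box contained in $X$, for given convex piecewise quadratic functions $\psi_i$. It has \emph{accuracy} $\delta$ if it returns a feasible point whose value is within $\delta$ of the minimum.
\end{definition}

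With $s_{\min}$ and $s_{\max}$ taken over $N$, and $\max\emptyset=0$, put
\begin{equation}\label{eq:param}
P=2G+7\max_{i:\,\gamma_i>0}\frac{s_i}{\gamma_i},\qquad
\Lambda=\log_2\frac{4n(BP+s_{\max})}{\eps\,s_{\min}}.
\end{equation}
Arithmetic operations have unit cost. We will use the following standard comparison, due to Topkis \cite{Top}.

\begin{lemma}\label{lem:topkis}
Let $\Phi$ be submodular and $\Delta$ nondecreasing on a lattice. If $x$ minimizes $\Phi$ and $x'$ minimizes $\Phi+\Delta$, then $x\wedge x'$ minimizes $\Phi+\Delta$ and $\Delta(x\wedge x')=\Delta(x')$.
\end{lemma}
\begin{proof}
We have $\Phi(x\wedge x')\le\Phi(x')+\Phi(x)-\Phi(x\vee x')\le\Phi(x')$ and $\Delta(x\wedge x')\le\Delta(x')$. The optimality of $x'$ forces equality in both.
\end{proof}

\subsection{The reduction to binary submodular minimization}
The next result is used only in \S\ref{sec:exact}.

\begin{proposition}[{G\'omez and Han \cite[Theorem 2 and Remark 3]{GH}}]\label{prop:GH}
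Problem \eqref{eq:intro} reduces to minimizing a submodular function of binary variables, at most two for each $i\in N$, that encode the sign allowed for $x_i$. Each evaluation is an exact minimization of $\varphi$ over a box.
\end{proposition}

Fixing binary variables preserves submodularity. Moreover, a submodular function of $k\ge2$ binary variables can be minimized deterministically with $O(k^2\log k)$ evaluations and polynomially many arithmetic operations \cite{EN}.

\section{Applications in MRF inference}\label{sec:mrf}
We recall the two models of \cite{GH}. A graph $(\mathcal V,\mathcal E)$ carries observations $o_i$ and univariate convex potentials $h_i$ and $g_{ij}$, which are nonnegative and vanish at $0$.

\subsection{The sparse model}
Every nonzero $x_i$ incurs a cost $d_i\ge0$, and
\begin{equation}\label{eq:sparse}
\varphi(x)=\sum_{i\in\mathcal V}h_i(x_i-o_i)+\sum_{ij\in\mathcal E}g_{ij}(x_i-x_j).
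\end{equation}

\subsection{The robust model}
Observation $i$ may be corrected by an amount $w_i\neq0$ at cost $d_i\ge0$, and
\begin{equation}\label{eq:robust}
\varphi(x,w)=\sum_{i\in\mathcal V}h_i(x_i-w_i-o_i)+\sum_{ij\in\mathcal E}g_{ij}(x_i-x_j).
\end{equation}
The variables $x$ have no fixed cost, and their box may be translated to contain $0$. Each $w_i$ can be restricted to an interval containing $0$ and all values of $x_i-o_i$. Hence all the distances $\gamma_i$ vanish in this model.

In both models, every term is a convex function of one variable or of a difference of two variables. The objective of a convex solve has the same form.

\section{Reweighting along solution paths}\label{sec:paths}
A \emph{switch} $e$ consists of an index $i(e)$, a direction $\sigma_e\in\{-1,1\}$, a threshold $b_e\in X_{i(e)}$ and a cost $c_e>0$. Its \emph{violation} at $x\in X$ is
\[r_e(x)=[\sigma_e(x_{i(e)}-b_e)]_+\in[0,B].\]
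Note that $\sigma_er_e(x)$ is nondecreasing in $x$. Given a finite nonempty set $E$ of switches and any $P>0$, define
\begin{equation}\label{eq:H}
H_c(U)=c(U)+\min_{x\in X}\Big\{\varphi(x)+P\sum_{e\notin U}r_e(x)\Big\},\qquad U\subseteq E.
\end{equation}
The switches in $U$ are paid for and may be violated freely. Write $c_{\min}=\min_ec_e$ and
\[L(\eta)=\log_2\frac{2(|E|BP+c(E))}{\eta\,c_{\min}}.\]
The goal of this section is to minimize $H_{c'}$ for some $c'$ close to $c$.

\subsection{Solution paths and shares}
Fix $0<\eta\le1/4$, and let $q=1+\eta$ and $\mu=\eta c_{\min}/(2nB^2)$. For weights $p\in[0,P]^E$, define
\begin{equation}\label{eq:V}
V(p)=\min_{x\in X}\Big\{\varphi(x)+\mu\|x\|_2^2+\sum_{e\in E}p_er_e(x)\Big\},
\end{equation}
and let $x(p)$ be the unique minimizer. The function $V$ is nondecreasing, and
\begin{equation}\label{eq:ridge}
0\le c(U)+V(P\one_{E\setminus U})-H_c(U)\le\eta c_{\min}/2.
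\end{equation}

\begin{lemma}\label{lem:mono}
The function $V$ is continuously differentiable, with $\partial V/\partial p_e=r_e(x(p))$. If $\sigma_ep_e\le\sigma_ep_e'$ for all $e$, then $x(p)\ge x(p')$.
\end{lemma}
\begin{proof}
The map $x(\cdot)$ is continuous by uniqueness and compactness. The first claim then follows from
\[r(x(p'))^\top(p'-p)\le V(p')-V(p)\le r(x(p))^\top(p'-p).\]
For the second, $\Delta(x)=\sum_e(p_e'-p_e)r_e(x)$ is nondecreasing. Lemma~\ref{lem:topkis} and uniqueness give $x(p)\wedge x(p')=x(p')$.
\end{proof}

Let $\omega(\xi)=Pq^{\min\{\xi,0\}}$, with $\omega(-\infty)=0$ and $\omega(\infty)=P$. A vector of \emph{labels} $\theta\in\Z^E$ defines the path
\[p_e^\theta(t)=\omega(\theta_e-\sigma_et),\qquad x^\theta(t)=x(p^\theta(t)),\qquad t\in\R.\]
The quantity $\sigma_ep_e^\theta(t)$ is a nondecreasing function of $\sigma_e\theta_e-t$. By Lemma~\ref{lem:mono}, $x^\theta(t)$ is nondecreasing in $t$, and
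\begin{equation}\label{eq:sandwich}
x^\theta(t-1)\le x^{\theta'}(t)\le x^\theta(t+1)\qquad\text{whenever }\|\theta'-\theta\|_\infty\le1.
\end{equation}
At time $t=\sigma_e(\theta_e-\xi)$, switch $e$ has weight $\omega(\xi)$. Define
\[\rho_e^\theta(\xi)=r_e\big(x^\theta(\sigma_e(\theta_e-\xi))\big),\qquad
Y_e^\theta(\xi)=\int_{-\infty}^{\xi}\rho_e^\theta\,d\omega,\qquad y_e^\theta=Y_e^\theta(0).\]
The function $\rho_e^\theta$ is nonincreasing. Also, $Y_e^\theta(\xi)=y_e^\theta$ for $\xi\ge0$, and $0\le Y_e^\theta(\xi)\le\min\{y_e^\theta,B\omega(\xi)\}$ for all $\xi$. We call $y_e^\theta$ the \emph{share} of $e$, as it is a cost share of Aumann--Shapley type. The shares take the place of the extreme bases used in \cite{GH}.

\begin{lemma}\label{lem:base}
For each $\theta$ there is a constant $C$ such that, for all $t\in\R$ and $U\subseteq E$,
\[V(p^\theta(t))=C+\sum_{e\in E}Y_e^\theta(\theta_e-\sigma_et),\qquad
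V(P\one_{E\setminus U})\ge C+y^\theta(E\setminus U).\]
\end{lemma}
\begin{proof}
For $A\subseteq E$, let $\xi_e(t)=\theta_e-\sigma_et$ if $e\in A$, and $\xi_e(t)=\sigma_e\cdot\infty$ otherwise. Thus the switches outside $A$ keep their state at $t=-\infty$. Put $\tilde p_e(t)=\omega(\xi_e(t))$ and
\[\Gamma_A(t)=V(\tilde p(t))-\sum_{e\in E}Y_e^\theta(\xi_e(t)).\]
The limit $C=\Gamma_A(-\infty)$ does not depend on $A$. For all but finitely many $t$,
\[\Gamma_A'(t)=\sum_{e\in A}\big[r_e(x(\tilde p(t)))-r_e(x^\theta(t))\big]\frac{dp_e^\theta}{dt}(t).\]
For $A=E$ this vanishes, which proves the identity.

In general, $\sigma_e\tilde p_e(t)\ge\sigma_ep_e^\theta(t)$ for all $e$, so $x(\tilde p(t))\le x^\theta(t)$. Hence both factors of the $e$-th summand are nonpositive after multiplication by $\sigma_e$, and $\Gamma_A'\ge0$. Now take
\[A=\{e\in U:\sigma_e=1\}\cup\{e\notin U:\sigma_e=-1\}.\]
Then $C\le\Gamma_A(\infty)=V(P\one_{E\setminus U})-y^\theta(E\setminus U)$.
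\end{proof}

The next lemma allows all labels to move at once. The direction in which a share changes is decided by its own label.

\begin{lemma}\label{lem:step}
If $\|\theta'-\theta\|_\infty\le1$ and $\theta_e'=\theta_e+1$, then $y_e^\theta\le y_e^{\theta'}\le q^2y_e^\theta$.
\end{lemma}
\begin{proof}
Applying \eqref{eq:sandwich} at $t=\sigma_e(\theta_e+1-\xi)$ gives
\[\rho_e^\theta(\xi)\le\rho_e^{\theta'}(\xi)\le\rho_e^\theta(\xi-2).\]
Integrate over $\xi<0$, where $\omega'(\xi)=q^2\omega'(\xi-2)$.
\end{proof}

All shares can be estimated from the same few points of the path. Let $W$ be the least positive integer such that
\begin{equation}\label{eq:W}
|E|\,B\,\omega(-W)\le\eta c_{\min}/2.
\end{equation}

\begin{lemma}\label{lem:estimate}
Let $\|\theta\|_\infty\le K$ for an integer $K$. Then $2(K+W)+1$ convex solves of accuracy $\mu(\eta c_{\min}/(2P))^2$ yield numbers $\hat y_e$ with
\[y_e^\theta-\eta c_e\le\hat y_e\le qy_e^\theta+\eta c_e\qquad\text{for all }e\in E.\]
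\end{lemma}
\begin{proof}
Solve \eqref{eq:V} at $p^\theta(t)$ for the integers $|t|\le K+W$. By strong convexity, each computed point is within distance $\eta c_{\min}/(2P)$ of $x^\theta(t)$. We thus know $\rho_e^\theta(j)$ to this accuracy for all $e$ and $j=-W,\dots,-1$.

Since $\rho_e^\theta$ is nonincreasing and $\omega(j+1)-\omega(j)=q(\omega(j)-\omega(j-1))$ for $j\le-1$,
\[y_e^\theta\le\sum_{j\le-1}\rho_e^\theta(j)\big(\omega(j+1)-\omega(j)\big)\le qy_e^\theta.\]
Let $\hat y_e$ be the part of this sum with $j\ge-W$, evaluated at the computed points. The omitted terms total at most $B\omega(-W)\le\eta c_{\min}/2$. The errors in the remaining terms total at most $\eta c_{\min}/2$.
\end{proof}

\subsection{Balancing shares and costs}
Algorithm~\ref{alg:pass} raises a label when the estimated share is below the cost, and lowers it otherwise. For the final labels, define
\[T_t=\{e:\theta_e-\sigma_et<0\},\qquad Z_t=\{e:-W\le\theta_e-\sigma_et<0\}.\]
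The set $T_t$ contains the switches whose weight at time $t$ is below $P$. The layer $Z_t\subseteq T_t$ contains those whose weight is not negligible. The input $S\subseteq E$ is a reference set, used only to choose $t$.

\begin{algorithm}[ht]
\caption{$\mathtt{balance}(c,S,\eta)$}\label{alg:pass}
\begin{algorithmic}[1]
\State $M\gets2\lfloor\log_q(c(E)/c_{\min})\rfloor+3$,\quad $K\gets2MW+1$,\quad $\theta\gets0$
\For{$K$ rounds}
\State compute $\hat y$ for the current $\theta$ \Comment{Lemma~\ref{lem:estimate}}
\State for all $e$: $\theta_e\gets\theta_e+1$ if $\hat y_e<c_e$, and $\theta_e\gets\theta_e-1$ otherwise
\EndFor
\State choose $t\in\{W,3W,\dots,(2M-1)W\}$ with $c(Z_t)\le\eta\,c(T_t\sd S)$ \label{line:layer}
\State \Return $T_t$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:pass}
Algorithm~\ref{alg:pass} is well defined and uses $O(\eta^{-4}L(\eta)^4)$ convex solves. Its output $T$ satisfies, for all $U\subseteq E$,
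\[H_c(T)\le H_c(U)+4\eta\big[c(T\sd U)+c(T\sd S)+c_{\min}\big].\]
\end{proposition}
\begin{proof}
Both $W$ and $M$ are $O(L(\eta)/\eta)$, and there are $O(K^2)$ solves. The rest of the proof has three steps.

\emph{Step 1: the final shares.} If $\theta_e$ is raised in some round, its share was below $qc_e$ by Lemma~\ref{lem:estimate}. By Lemma~\ref{lem:step}, the new share is at most $q^3c_e\le(1+4\eta)c_e$ and at least the old share. If $\theta_e$ is lowered, its share was at least $(1-\eta)c_e/q$. By Lemma~\ref{lem:step} with the two label vectors exchanged, the new share is at least $(1-\eta)q^{-3}c_e\ge(1-4\eta)c_e$ and at most the old share.

Hence the upper bound holds from the first raise onward, and the lower bound holds from the first lowering onward. The final labels $\theta$ and shares $y=y^\theta$ therefore satisfy
\begin{equation}\label{eq:invariant}
\theta_e>-K\ \Rightarrow\ y_e\le(1+4\eta)c_e,\qquad
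\theta_e<K\ \Rightarrow\ y_e\ge(1-4\eta)c_e.
\end{equation}

\emph{Step 2: a thin layer exists.} For each $e$, the indicator of $e\in T_t\sd S$ is monotone in $t$. Grouping the switches by the direction of monotonicity gives $c(T_t\sd S)=C^+(t)+C^-(t)$, with $C^+$ nondecreasing and $C^-$ nonincreasing. Every $e\in Z_t$ belongs to exactly one of $T_{t-W}$ and $T_{t+W}$, so
\[c(Z_t)\le\big[C^+(t+W)-C^+(t-W)\big]+\big[C^-(t-W)-C^-(t+W)\big].\]
The functions $C^\pm$ take values in $\{0\}\cup[c_{\min},c(E)]$, and the $M$ candidate intervals $[t-W,t+W]$ have disjoint interiors. Thus at most $1+\lfloor\log_q(c(E)/c_{\min})\rfloor$ candidates have $C^+(t+W)>qC^+(t-W)$. The same bound applies to $C^-(t-W)>qC^-(t+W)$. Some candidate satisfies neither inequality, and for it
\[c(Z_t)\le\eta\big[C^+(t-W)+C^-(t+W)\big]\le\eta\,c(T_t\sd S).\]

\emph{Step 3: the error bound.} Let $T=T_t$. Since $P\one_{E\setminus T}\le p^\theta(t)$, Lemma~\ref{lem:base} and \eqref{eq:W} give
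\[V(P\one_{E\setminus T})\le V(p^\theta(t))\le C+y(E\setminus T)+y(Z_t)+\eta c_{\min}/2.\]
Subtracting the inequality of Lemma~\ref{lem:base} and using \eqref{eq:ridge}, we obtain
\[H_c(T)-H_c(U)\le(c-y)(T\setminus U)+(y-c)(U\setminus T)+y(Z_t)+\eta c_{\min}.\]
As $|t|+W<K$, we have $\theta_e<K$ on $T$, and $\theta_e>-K$ on $(E\setminus T)\cup Z_t$. By \eqref{eq:invariant}, the right-hand side is at most $4\eta\,c(T\sd U)+2c(Z_t)+\eta c_{\min}$. The choice of $t$ in Line~\ref{line:layer} finishes the proof.
\end{proof}

\subsection{From approximate to exact optimality}
To remove the error term $c(T\sd S)$, we bias the costs toward the previous output until the output stops changing. Let $c^{S,\alpha}$ equal $(1-\alpha)c$ on $S$ and $(1+\alpha)c$ outside $S$. Then
\begin{equation}\label{eq:bias}
H_{c^{S,\alpha}}(U)=H_c(U)+\alpha\,c(U\sd S)-\alpha\,c(S).
\end{equation}

\begin{proposition}\label{prop:certified}
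With $O(\eps^{-4}L(\eps)^9)$ convex solves, one can compute a set $S$ that is the unique minimizer of $H_{c'}$ for $c'=c^{S,\eps}$.
\end{proposition}
\begin{proof}
Let $J=\lfloor\log_2(c(E)/c_{\min})\rfloor+2$, $\kappa=\eps/(9J)$ and $\alpha_j=7j\kappa$. Starting from $S_0=\emptyset$, compute
\[S_j=\mathtt{balance}\big(c^{S_{j-1},\alpha_j},S_{j-1},\kappa/6\big),\qquad j=1,\dots,J.\]
All these cost vectors lie between $c/2$ and $3c/2$, and $J=O(L(\eps))$. This gives the number of solves.

Put $\beta_j=c(S_j\sd S_{j-1})$. By Proposition~\ref{prop:pass} and \eqref{eq:bias}, for every $U$,
\[H_c(S_j)+\alpha_j\beta_j\le H_c(U)+\alpha_jc(U\sd S_{j-1})+\kappa\big[c(S_j\sd U)+\beta_j+c_{\min}\big].\]
The triangle inequality for $c(\cdot\sd\cdot)$, and the choice $U=S_{j-1}$, give respectively
\begin{align}
H_c(S_j)&\le H_c(U)+(\alpha_j+\kappa)c(S_j\sd U)+\kappa\beta_j+\kappa c_{\min},\label{eq:A}\\
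H_c(S_j)&\le H_c(S_{j-1})-(\alpha_j-2\kappa)\beta_j+\kappa c_{\min}.\label{eq:B}
\end{align}
For $j\ge2$, add \eqref{eq:B} to \eqref{eq:A} taken at index $j-1$ with $U=S_j$. The result is $4\beta_j\le\beta_{j-1}+2c_{\min}$. Either $\beta_j=0$ or $\beta_j\ge c_{\min}$, so $\beta_j\le\beta_{j-1}/2$. It follows that $\beta_J\le2^{1-J}c(E)<c_{\min}$, that is, $\beta_J=0$.

Let $S=S_J$ and $U\neq S$. Then $c_{\min}\le c(S\sd U)$, and \eqref{eq:A} yields
\[H_c(S)\le H_c(U)+(7J+2)\kappa\,c(S\sd U)<H_c(U)+\eps\,c(S\sd U).\]
By \eqref{eq:bias}, this is the claim.
\end{proof}

\section{Reduction to few convex problems}\label{sec:main}
\subsection{General results}
We give each $i\in N$ an \emph{up} switch ($\sigma_e=1$) with threshold $b_i^+$ and a \emph{down} switch ($\sigma_e=-1$) with threshold $b_i^-$:
\[
\begin{array}{l|cc|cc}
&b_i^+&b_i^-&\text{up cost}&\text{down cost}\\\hline
\ell_i\le0\le u_i&0&0&d_i&d_i\\
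\ell_i>0&0&\ell_i&3s_i+d_i&3s_i\\
u_i<0&u_i&0&3s_i&3s_i+d_i
\end{array}
\]
Note that $b_i^--b_i^+=\gamma_i$. A point $x\in X$ lies in $D$ exactly when $x_i\notin(b_i^+,b_i^-)$ for all $i\in N$. We take $P$ from \eqref{eq:param}.

\begin{lemma}\label{lem:encode}
Suppose $|c_e'-c_e|\le\eps c_e/7$ for all $e$, and let $U(x)=\{e:r_e(x)>0\}$. On $D$, the function $F_{c'}(x)=\varphi(x)+c'(U(x))$ is, up to a constant, the objective of an $\eps$-perturbation. If $S$ is the unique minimizer of $H_{c'}$, then every minimizer $x$ of $F_{c'}$ on $D$ has $U(x)=S$.
\end{lemma}
\begin{proof}
If $\gamma_i=0$, the two switch costs are $d_i^+$ and $d_i^-$. If $\gamma_i>0$, then $x_i=0$ violates only the switch of cost $3s_i$, and $x_i\in[\ell_i,u_i]$ violates only the other one. The difference of their costs changes from $d_i$ by at most $(\eps/7)(4s_i+3s_i)$. This proves the first claim. We also record that $G\gamma_i<c_e'\le5s_i$ for both switches of $i$.

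Now let $(x,U)$ minimize $\Psi(x,U)=\varphi(x)+c'(U)+P\sum_{e\notin U}r_e(x)$ over $x\in X$ and $U\subseteq E$. Suppose that $r_e(x)>0$ for some $e\notin U$. Let $e'$ be the other switch of $i=i(e)$, and move $x_i$ to $b_e$.
\begin{itemize}
\item If $\gamma_i=0$ or $e'\in U$, then $\Psi$ changes by at most $(G-P)r_e(x)<0$.
\item Otherwise, also add $e'$ to $U$. Since $r_e(x)+r_{e'}(x)\ge\gamma_i$, the change is at most $(G-P)\gamma_i+5s_i<0$.
\end{itemize}
Both cases contradict optimality. Hence $U(x)\subseteq U$, and equality holds because the costs are positive. Next, if $b_i^+<x_i<b_i^-$, then both switches of $i$ lie in $U$. Moving $x_i$ to $b_i^+$ and removing the up switch $e$ changes $\Psi$ by at most $G\gamma_i-c_e'<0$. Thus $x\in D$.

It follows that $\min\Psi=\min_DF_{c'}$. For any minimizer $x$ of $F_{c'}$ on $D$, the pair $(x,U(x))$ therefore minimizes $\Psi$, and so $U(x)$ minimizes $H_{c'}$.
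\end{proof}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that computes an $\eps$-perturbation of \eqref{eq:intro} together with a sign pattern shared by all its optimal solutions. It uses $O(\eps^{-4}\Lambda^9)$ convex solves of accuracy $s_{\min}2^{-O(\Lambda)}$, and $O(n)$ further operations per solve. One minimization of $\varphi$ over a box then gives an optimal solution of this perturbation.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:certified} with tolerance $\eps/7$, and then Lemma~\ref{lem:encode}. For $x\in D$, the set $U(x)$ determines the sign pattern. Since $|E|\le2n$ and $s_{\min}\le c_e\le4s_{\max}$, we have $L(\eps/7)=O(\Lambda)$. The accuracy is that of Lemma~\ref{lem:estimate}.

For the last claim, fix $x_i=0$ where the pattern is zero. For the other $i\in N$, restrict $x_i$ to the nonnegative or nonpositive part of $[\ell_i,u_i]$, as the pattern prescribes. The resulting box lies in $D$ and contains the optimal solutions. None of its points has larger fixed costs than they do. Hence any minimizer of $\varphi$ on it is optimal.
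\end{proof}

\begin{remark}
Suppose that $\ell\le0\le u$, and apply Theorem~\ref{thm:main} to the costs $d/(1-\eps)$. The resulting point $\hat x$ and its support vector $\hat z$ satisfy
\[\varphi(\hat x)+d^\top\hat z\le\varphi(x)+\frac{1+\eps}{1-\eps}\,d^\top z\qquad\text{for all feasible }(x,z).\]
The approximation factor thus applies to the fixed costs alone.
\end{remark}

\subsection{Exact solution of the unperturbed problem}\label{sec:exact}
Call $i\in N$ \emph{$\eps$-sensitive} if $\sign x_i$ takes more than one value as $x$ ranges over all optimal solutions of all $\eps$-perturbations. Let $k_\eps$ be the number of such indices. The algorithm below does not need to know $k_\eps$.

\begin{theorem}\label{thm:exact}
With $O(\eps^{-4}\Lambda^9)$ convex solves one can determine, for all but at most $k_\eps$ indices $i\in N$, a sign that $x_i$ has in every optimal solution of \eqref{eq:intro}. Problem \eqref{eq:intro} is then solved exactly by $O(1+k_\eps^2\log(k_\eps+1))$ minimizations of $\varphi$ over boxes.
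\end{theorem}
\begin{proof}
Let $\eps'=\eps/28$. Apply Proposition~\ref{prop:certified} with tolerance $\eps'$ to the costs $(1+2\sigma_e\eps')c_e$. The resulting vector $c'$ satisfies
\[0<\sigma_e(c_e'-c_e)\le4\eps'c_e=\eps c_e/7.\]
By Lemma~\ref{lem:encode}, we obtain the sign pattern of an optimal solution $x'$ of the $\eps$-perturbation $F_{c'}$.

On the lattice $D$, the function $F_c$ is submodular and equals the unperturbed objective up to a constant. The difference $F_{c'}-F_c$ is a sum over $i\in N$ of strictly increasing functions of $\sign x_i$. If $x^*$ is optimal for \eqref{eq:intro}, Lemma~\ref{lem:topkis} shows that $x^*\wedge x'$ and $x'$ have the same sign pattern. Hence $\sign x_i'\le\sign x_i^*$ for $i\in N$.

Symmetrically, the costs $(1-2\sigma_e\eps')c_e$ give the sign pattern of an optimal solution $x''$ of another $\eps$-perturbation, with $\sign x_i^*\le\sign x_i''$. Where the two patterns agree, they determine $\sign x_i^*$. Every index where they differ is $\eps$-sensitive. Fixing the known signs in Proposition~\ref{prop:GH} leaves at most $2k_\eps$ binary variables, to which we apply \cite{EN}.
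\end{proof}

A single parameter is enough to make most indices insensitive.

\begin{corollary}\label{cor:most}
Let $0<\zeta<1$, and consider either family of instances, indexed by $\lambda\in[0,1]$:
\begin{enumerate}
\item[(a)] any instance of \eqref{eq:intro}, with $a$ replaced by $a+\lambda G\one$;
\item[(b)] any instance with $\ell=0$, with $d$ replaced by $(1+\lambda)d$.
\end{enumerate}
Take $\eps=\frac12(\zeta/n)^{1/3}$ in Theorem~\ref{thm:exact}. The algorithm is exact for every $\lambda$, and it uses $O((n/\zeta)^{4/3}\Lambda^9)$ convex solves for all $\lambda$ outside a set of measure at most $\zeta$.
\end{corollary}
\begin{proof}
Let $x$ and $x'$ be optimal for $\eps$-perturbations at $\lambda$ and $\lambda'>\lambda+32\eps$. We claim that, on $N$, $\sign x\le\sign x'$ in case (a), and $\sign x\ge\sign x'$ in case (b).

In case (b), we have $(1-\eps)(1+\lambda')>(1+\eps)(1+\lambda)$. Every fixed cost on $N$ is thus strictly larger in the second problem, and the claim follows from Lemma~\ref{lem:topkis}.

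In case (a), use the Lipschitz constant $2G$ for the whole family, so that $s_i=|d_i|+2G\gamma_i$. Let $I=\{i\in N:\sign x_i>\sign x_i'\}$. Compare $x$ with $x\wedge x'$ in the first problem, and $x'$ with $x\vee x'$ in the second. Adding the two inequalities and using submodularity gives
\begin{equation}\label{eq:shift}
(\lambda'-\lambda)G\sum_i[x_i-x_i']_+\le4\eps\,s(I).
\end{equation}
For $i\in I$, let $\nu_i=\max\{|x_i|,|x_i'|\}$, so that $\gamma_i\le\nu_i\le x_i-x_i'$. Resetting a nonzero coordinate to $0$ cannot improve an optimal solution, so $d_i-\eps s_i\le2G\nu_i$. If $d_i<0$, then $\gamma_i>0$ and one of $x_i,x_i'$ is zero. Moving it to the nearest point of $[\ell_i,u_i]$ shows that $-d_i-\eps s_i\le2G\gamma_i$. In all cases $s_i\le4G\nu_i+\eps s_i$, and hence $G(x_i-x_i')\ge s_i/8$. Since $\lambda'-\lambda>32\eps$, inequality \eqref{eq:shift} forces $I=\emptyset$.

There are only three signs. By the claim, no index is $\eps$-sensitive at three parameter values that are pairwise more than $32\eps$ apart. The values at which it is sensitive are therefore covered by two intervals of length $64\eps$. By Markov's inequality, $k_\eps\le128\eps n/\zeta$ outside a set of measure at most $\zeta$. Now apply Theorem~\ref{thm:exact}.
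\end{proof}

\subsection{Implications for MRFs and quadratic objectives}
We use three randomized algorithms, each of which succeeds with at least constant probability. Their outputs can be checked, so we repeat them until they succeed.
\begin{itemize}
\item A minimum cost flow with $m$ arcs and integer data bounded by $R\ge2$ can be found in time $m^{1+o(1)}\log^{O(1)}R$ \cite{CKL}.
\item Within the same time, one can compute single-source shortest paths for integer lengths in $[-R,R]$ without negative cycles \cite{BNW}. Applied to the residual network, this gives optimal integer node potentials.
\item For a Stieltjes matrix $Q$ (positive definite, with $Q_{ij}\le0$ for $i\ne j$) with $m$ nonzeros, a vector $v$ with $\|Qv-\one\|_\infty\le1/2$ can be found in time $m^{1+o(1)}$ times a polylogarithm of the condition number \cite[Theorem 2]{AJSS}.
\end{itemize}
The next lemma follows the classical scheme of successive piecewise linear approximation and flow duality \cite{HS,AHO}.

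\begin{lemma}\label{lem:flow}
Let $\psi(x)=\sum_{k=1}^m\psi_k(x_{i_k}-x_{j_k})$, where $x_0=0$ and $m\ge n$. Suppose each $\psi_k$ is convex, $G_0$-Lipschitz on the range of its argument over $X$, and can be evaluated in constant time. Then $\psi$ can be minimized over $X$ to accuracy $\delta$ in expected time $m^{1+o(1)}\log^{O(1)}(2+mG_0B/\delta)$.
\end{lemma}
\begin{proof}
Extend each $\psi_k$ to $\R$ with slopes $\pm G_0$. Rescale $x$ so that $mG_0$ is a small constant multiple of $\delta$, and let $B\ge2$ now bound the rescaled sides. Rounding the box inward to integer bounds increases the minimum by at most $2mG_0$. Let $x^*$ be a minimizer on the rounded box.

Given a feasible integer point $x$, interpolate each $\psi_k$ linearly at the offsets $0,\pm1,\pm2,\pm4,\dots$ from its current argument, until the offsets exceed $2B$. The sum $\hat\psi$ of the interpolants satisfies $\hat\psi\ge\psi$ on the box, and
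\[\hat\psi\Big(\frac{x+x^*}{2}\Big)\le\frac{\psi(x)+\psi(x^*)}{2}+mG_0.\]
To see this, let $\tau$ be the offset of $x^*$ in term $k$. If $|\tau|\ge1$, an interpolation point lies between $\tau/2$ and $\tau$. At that point and at $0$, the interpolant is on or below the chord of $\psi_k$ from $0$ to $\tau$, so the same holds at $\tau/2$. If $|\tau|<1$, the term contributes an error of at most $G_0$.

Round the slopes of the interpolants down to multiples of $G_0/B$, keeping their values at offset $0$. This preserves convexity and changes $\hat\psi$ by at most $2mG_0$ on the box. After multiplication by $B/G_0$, the function has integer slopes and breakpoints. Minimizing it over the box is the dual of a minimum cost flow problem with $O(m\log B)$ arcs and integer data of magnitude $(mB)^{O(1)}$. The optimal potentials give a feasible integer point $x'$ with
\[\psi(x')-\psi(x^*)\le\tfrac12\big(\psi(x)-\psi(x^*)\big)+O(mG_0).\]
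Starting from $x=0$, it suffices to repeat this step $O(\log B)$ times.
\end{proof}

\begin{corollary}\label{cor:mrf}
The perturbation and sign pattern of Theorem~\ref{thm:main}, and the signs of Theorem~\ref{thm:exact}, can be computed in expected time $\widetilde O(m^{1+o(1)}\eps^{-4})$ in the following cases:
\begin{enumerate}
\item[(a)] models \eqref{eq:sparse} and \eqref{eq:robust} with $m=|\mathcal V|+|\mathcal E|$, for convex potentials that are $G_0$-Lipschitz on the relevant ranges and can be evaluated in constant time;
\item[(b)] $f(x)=\frac12x^\top Qx$, where $Q$ has $m$ nonzeros and becomes a Stieltjes matrix after the signs of some variables are changed.
\end{enumerate}
The hidden factor is polynomial in $\Lambda$ and $\log(2+G_0B/s_{\min})$. In case (b) we take $G_0=B\|Q\|_2$, and the factor is also polynomial in the logarithm of the condition number of $Q$.
\end{corollary}
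\begin{proof}
In case (a), Lemma~\ref{lem:flow} applies directly to \eqref{eq:V}. In case (b), change signs and compute $v$ with $\|Qv-\one\|_\infty\le1/2$. Since $Q^{-1}\ge0$, we have $v\ge0$, and so $v_i\ge1/(2Q_{ii})$. Also, $\|v\|_2\le2\sqrt n\,\|Q^{-1}\|_2$. The identity
\[x^\top Qx=\sum_{i<j}|Q_{ij}|v_iv_j\Big(\frac{x_i}{v_i}-\frac{x_j}{v_j}\Big)^2+\sum_iv_i(Qv)_i\Big(\frac{x_i}{v_i}\Big)^2\]
shows that Lemma~\ref{lem:flow} applies to \eqref{eq:V} in the variables $x_i/v_i$.
\end{proof}

Case (b) includes all positive definite matrices covered by \cite[Theorem 3]{GH}.

\section{Lower bounds}\label{sec:lower}
In this section an algorithm learns about $f$ only through subproblems, each of which returns a minimizer and the optimal value. The instances have variables $x_0,\dots,x_n$, with $\ell=0$, $a=0$ and $d_0=0$. Their numerical parameters are polynomial in $n$.

\begin{proposition}\label{prop:lower}
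Consider an algorithm that returns, with probability at least $1/2$, the sign pattern of an optimal solution of some $\eps$-perturbation. The following worst-case bounds hold.
\begin{enumerate}
\item[(a)] If each subproblem is \eqref{eq:intro} with $z$ fixed, it needs $\Omega(n)$ subproblems, even for $\eps=1/2$.
\item[(b)] If each subproblem minimizes $f$ plus any convex function over any box in $X$, it needs $\Omega(\min\{n,\eps^{-1/2}\})$ subproblems. In particular, an exact algorithm needs $\Omega(n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $u=\one$ and $d_1=\dots=d_n=1$. For an unknown $A\subseteq\{1,\dots,n\}$, let
\[f_A(x)=-2nx_0+4n\sum_{i\in A}[x_0-x_i]_+-\frac14\sum_{i=1}^nx_i.\]
For fixed $z$, the minimizer has $x_i=z_i$ for $i\ge1$ and $x_0=z_0\prod_{i\in A}z_i$, and the middle sum vanishes. Each subproblem thus reveals at most one bit about $A$. In every $\frac12$-perturbation, the optimal support among the indices $i\ge1$ is exactly $A$. For uniformly random $A$, an algorithm using $k$ subproblems succeeds with probability at most $2^{k-n}$.

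(b) By adding dummy variables, it suffices to prove the bound $\Omega(n)$ when $\eps<1/(12n^2)$. Let $u=n\one$, $h_0(\tau)=(2n-\tau)^2$ and $d_i=h_0(i-1)-h_0(i)$ for $i\ge1$. Then $\sum_id_i=3n^2$. For $1\le j<n$, obtain $h_j$ by replacing $h_0$ on $I_j=[j-\frac12,j+\frac12]$ with the maximum of its tangents at the two endpoints. The function $h_j$ is convex, it decreases on $[0,n]$ with slope at least $-4n$, and $h_j(j)=h_0(j)-\frac14$. For $0\le j<n$, put
\[f_j(x)=h_j(x_0)+5n\sum_{i=1}^n[x_0-x_i-(i-1)]_+.\]
Take $z_0=1$, and let $k$ be the length of the initial run of ones in $(z_1,\dots,z_n)$. The minimum of $f_j$ for this $z$ is $h_j(k)$. Since $h_0(k)+\sum_{i\le k}d_i$ does not depend on $k$, the support $\{1,\dots,j\}$ beats every other support by at least $1/4$ when $j\ge1$. An $\eps$-perturbation changes this margin by at most $3n^2\eps<1/4$. A correct output therefore identifies $j$.

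Fix the random choices of the algorithm, and run it on $f_0$ for at most $k'$ subproblems. If an answer has $x_0\notin I_j$, it is a local minimizer of the same subproblem for $f_j$, with the same value. By convexity it is a global minimizer, and we let the oracle for $f_j$ return it. Each answer meets at most two intervals $I_j$. The run is thus the same for all but $2k'$ values of $j$, and it is correct for at most one of the values that share it. Averaging over $j$ and the random choices gives $(2k'+1)/(n-1)\ge1/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For any fixed tolerance in the fixed costs, adding indicator variables to a convex submodular problem costs only polylogarithmically many convex solves. Binary submodular minimization is needed only for the indicators that are sensitive at that tolerance. Two questions remain open. The best exponent of $1/\eps$ in Theorem~\ref{thm:main} lies between $1/2$ and $4$. We also do not know whether $\widetilde O(n)$ convex solves suffice to solve every instance of \eqref{eq:intro} exactly.

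\end{document}
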